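# Lower bounds for re-optimization in the unbalanced Hitchcock transportation problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove unconditional lower bounds for re-optimization in the Hitchcock transportation problem with $n$ sources and $k$ sinks, where $k\ge 8$ and $n\ge 4k$. They apply to algorithms that use arithmetic operations and comparisons, but no rounding. Solving every prefix of the sources, as Brenner's $O(nk^2(\log n+k\log k))$ algorithm does, requires $\Omega(nk\log(n/k))$ comparisons. Computing, for each source and each sink, the cost of forcing the whole source to that sink requires $\Omega(nk^2\log(n/k))$ comparisons, even if an optimum flow is given. As a bound on comparisons, the latter is tight for $n\ge k^{1+\epsilon}$. In the same model, finding a most vital edge of a minimum cost flow instance with $\nu$ nodes and $m\ge\nu$ edges requires $\Omega(m\nu)$ operations.

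*Keywords:* Hitchcock transportation problem; Minimum cost flow problem; Sensitivity analysis; Lower bounds

## 1. Introduction

In the Hitchcock transportation problem, the supplies of $n$ sources have to be shipped to $k\le n$ sinks at minimum cost. Brenner [4] solves it in time $O(nk^2(\log n+k\log k))$, which is $O(nk^2\log n)$ if $k\log k=O(\log n)$. His algorithm is a sequence of re-optimizations. It inserts the sources in order of non-increasing supply and restores optimality after each insertion. We ask how cheap re-optimization can be, and we consider two tasks.

The first task is the one that the algorithm performs: to solve every prefix of the list of sources. We show that this takes $\Omega(nk\log(n/k))$ comparisons. So the algorithm is optimal for this task if $k\ge2$ is constant, and at most a factor $O(k)$ can be saved as long as $k\log k=O(\log n)$.

The second task arises when sources should not be split, as with the modules of a chip. The *penalty* of a source $x$ and a sink $y$ is the increase of the optimum cost if all of $x$ has to go to $y$. The input and the table of penalties both consist of $O(nk)$ numbers. For unit supplies and integral demands, the table can be derived from an integral optimum flow in time $O(nk+k^3)$.

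Our main result is that for general supplies, with $k\ge 8$ and $n\ge 4k$, the table requires
$$\Omega\big(nk^2\log(n/k)\big)$$
comparisons, even for randomized algorithms that receive an optimum flow for free. Deterministic algorithms need this many operations just to find a largest penalty. Hence, for $k\ge8$ and $k\log k=O(\log n)$, no algorithm that also returns the penalties can improve on the running time of [4]. For $n=4k$, we obtain a cubic lower bound for a strongly polynomial problem of quadratic size. The same method gives a quadratic lower bound for the most vital edge of a sparse flow network.

These bounds need no complexity assumption. They hold in the unit-cost model without rounding, in which the running time of [4] is measured. They are not lower bounds for computing a single optimum flow.

Section 2 defines the problems and the model, and Section 3 reviews earlier work. The constructions and proofs are in Section 4.

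## 2. Transportation problems and computation trees

An instance of the Hitchcock transportation problem consists of a set $X=\{x_1,\dots,x_n\}$ of sources with supplies $b(x)>0$, a set $Y$ of $k$ sinks with demands $-b(y)>0$, and costs $c:X\times Y\to\mathbb R_{\ge0}$. Total supply equals total demand. A *flow* is a function $f:X\times Y\to\mathbb R_{\ge0}$ that meets all supplies and demands. Its cost is $c(f):=\sum_e c(e)f(e)$. We use repeatedly that a feasible flow problem with integral supplies, demands and capacities has an integral optimum solution.

We study the following quantities.

- The *prefix value* $V_i$ is the minimum cost of shipping the supplies of $x_1,\dots,x_i$ so that no sink receives more than its demand.
- The *penalty* $P(x,y)$ is the minimum cost of a flow with $f(x,y)=b(x)$, minus the minimum cost of any flow. It is $\infty$ if $b(x)>-b(y)$.
- In a general minimum cost flow instance with capacities, the *vitality* of an edge is the increase of the optimum cost caused by deleting it. An edge of maximum vitality is *most vital*.

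Each phase of Brenner's algorithm routes the new supply to the unused demand at minimum cost. The flow after phase $i$ therefore has cost $V_i$.

A *computation tree* for inputs of a fixed size is a finite rooted tree with two kinds of inner nodes. An arithmetic node applies one of $+,-,\times,/$ to inputs, real constants or earlier results, and never divides by zero. A *comparison* branches three ways on the sign of such a number. Each leaf specifies the outputs. Both kinds of inner nodes are *operations*, and we always count along a worst-case path.

An algorithm that accesses its numerical data only by arithmetic and comparisons unfolds into such a tree. All its bookkeeping is free in this model. A *randomized tree* is a probability distribution on finitely many trees that is correct with probability at least $2/3$ on every input.

For $z\in\mathbb R$, let $\|z\|$ be the distance from $z$ to the nearest integer. We use three published results.

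**(A)** (Ben-Or [3]) There are absolute constants $c_1,c_2>0$ with the following property. A computation tree that decides membership in a set $W\subseteq\mathbb R^N$ with $R$ connected components needs at least $c_1\log R-c_2N$ operations.

**(B)** (Grigoriev [10]) If a finite family of real polynomials attains $R$ different sign vectors, then some computation tree finds the sign vector of any given point with $O(\log R)$ comparisons. The number of arithmetic operations is not restricted.

**(C)** (Balinski and Russakoff [2]) If no cycle of $K_{n,k}$ has alternating cost sum zero, then exactly $\binom{n+k-2}{k-1}$ spanning trees are dual feasible bases of the transportation problem.

## 3. Previous results

Besides [4], strongly polynomial algorithms for the Hitchcock transportation problem include Orlin's general algorithm [15] and the $O(nk^2\log^2n)$ algorithm of Tokuyama and Nakano [18]. For constant $k$, linear time suffices [8,20]. Thus a bound of order $n\log n$ can only hold for tasks that ask for more than one optimum flow.

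Estimates of penalties are a classical tool in branch-and-bound [7]. For unit supplies and integral demands, exact penalties reduce to shortest paths in the residual graph, as in Régin's filtering algorithm [16]. If $x$ is assigned to $y'$ in an integral optimum flow, then $P(x,y)$ is $c(x,y)-c(x,y')$ plus the residual distance from $y$ to $y'$. These distances can be computed in the auxiliary graph on the sinks that is used in [4], which gives the bound $O(nk+k^3)$ mentioned above.

Edge vitalities determine Vickrey payments, whose computation was raised by Nisan and Ronen [14]. For a shortest path in a digraph with $\nu$ nodes and $m=O(\nu^{3/2})$ edges, Hershberger et al. [12] give a lower bound of $\Omega(m\sqrt\nu)$ for a restricted class of path-comparison algorithms. Henzinger et al. [11] prove lower bounds for sensitivity problems under unproved hypotheses. For unrestricted computation trees, quadratic bounds are known for the NP-hard knapsack problem [3]. For all-pairs shortest paths, in contrast, counting the possible solutions cannot give more than a quadratic bound [9]. We are not aware of an earlier unconditional bound for penalties or vitalities, in this model, that exceeds the input size by a polynomial factor.

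Our main construction builds on the networks of Zadeh [19], whose parametric cost functions have exponentially many breakpoints (see also Carstensen [5]). Lemma 3 is a base-$r$ version of the binary counting gadget of Disser and Skutella [6]. The idea of turning breakpoints into an algebraic lower bound is due to Mulmuley [13], who bounded the parallel time for a single instance. We obtain sequential bounds by letting many independent input numbers share one gadget.

The number of combinatorial types of cost matrices is studied in [1,17]. A type describes the optimum solutions for all supplies and demands at once, whereas the penalty table involves only $nk+1$ right-hand sides. Our upper bound uses the kind of hyperplane count that appears in [17].

## 4. Our lower bounds

We first give two tools for computation trees and a network whose optimum cost rounds a number. We then apply them to prefixes, penalties and vitalities. The main step is an instance whose penalties round $\Omega(nk)$ independent numbers, each with $\Omega(k\log(n/k))$ binary digits.

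### 4.1. Counting polynomial pieces

The first lemma is the usual leaf-counting argument, stated for real-valued outputs.

**Lemma 1.** *Let the input of a problem depend polynomially on $z\in\mathbb R^N$. Suppose that on nonempty open sets $U_1,\dots,U_R$, with $R\ge2$, some fixed outputs are given by pairwise different polynomial maps $F_1,\dots,F_R$ of $z$. Then every randomized tree for the problem needs $\Omega(\log R)$ comparisons.*

**Proof.** Suppose that each tree in the distribution makes at most $\tau$ comparisons, and hence has at most $3^\tau$ leaves. At a leaf reached by some $z$, the outputs form a rational map of $z$. If this map is not identical to $F_i$, then it agrees with $F_i$ only within the zero set of a nonzero polynomial.

There are finitely many leaves in total, so we can choose $z^i\in U_i$ outside all these zero sets. A tree is then correct on $z^i$ only if one of its leaves carries the map $F_i$. So each tree is correct on at most $3^\tau$ of the points $z^1,\dots,z^R$. Averaging over the trees gives $3^\tau\ge 2R/3$. □

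**Lemma 2.** *Let $Q\subseteq\mathbb R^N$ be a product of closed intervals of length $L\ge2$ with integral endpoints. Let the input of a problem depend polynomially on $z\in Q$, and let its non-constant entries be computable with $O(N)$ operations. Suppose that, for a constant $T$, some $N$ fixed outputs equal $T+\|z_1\|^2,\dots,T+\|z_N\|^2$, and all other outputs are at most $T$. Then:*

(i) *Every randomized tree that computes the outputs needs $\Omega(N\log L)$ comparisons.*

(ii) *If $N$ and $L$ exceed an absolute constant, then every deterministic tree that decides whether all outputs are at most $T+\frac1{16}$ needs $\Omega(N\log L)$ operations. The same holds for finding the position of a largest output.*

**Proof.** (i) For each of the $L^N$ integral vectors $v$ with $v+[0,1]^N\subseteq Q$, consider the open box $v+(0,\frac12)^N$. On this box the fixed outputs are $T+(z_i-v_i)^2$. These maps are pairwise different, so Lemma 1 applies.

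(ii) The set $W:=\{z\in Q : \|z_i\|\le\frac14\text{ for all }i\}$ has $(L+1)^N$ components. We can decide membership in $W$ by testing $z\in Q$, constructing the input and running the tree for the decision problem. This adds $O(N)$ operations.

Now suppose that the tree finds the position of a largest output instead. If this is not one of the fixed outputs, then all $z_i$ are integral, so $z\in W$. If it is the output belonging to $z_i$, then $z\in W$ exactly when $\|z_i\|\le\frac14$. Binary search tests this with $O(\log L)$ operations.

In both cases, (A) shows that the tree needs at least $c_1N\log L-O(N+\log L)$ operations. □

### 4.2. A network that rounds

Fix an integer $r\ge2$. We define networks $H_0,H_1,\dots$, in which parallel edges are allowed. The network $H_0$ is one edge $(s_0,t_0)$ of capacity 1 and cost 1.

To obtain $H_{h+1}$ from $H_h$, let $\sigma:=r^h$ and add nodes $s_{h+1}$ and $t_{h+1}$. For each *index* $\rho\in\{0,\dots,r-1\}$, add two edges of capacity $\sigma$:

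- if $\rho$ is even, the edges $(s_{h+1},s_h)$ and $(t_h,t_{h+1})$, each of cost $\rho\sigma$;
- if $\rho$ is odd, the edges $(s_{h+1},t_h)$ and $(s_h,t_{h+1})$, each of cost $(\rho+1)\sigma$.

The network $H_d$ has $2d+2$ nodes and $2dr+1$ edges, and it is simple for $r=2$. With $M:=r^d$, all its costs and capacities are integers in $[0,M]$. The edges leaving $s_d$ have total capacity $M$. Let $g(\varphi)$ be the minimum cost of an $s_d$-$t_d$-flow of value $\varphi$ in $H_d$.

**Lemma 3.** *The function $g$ is finite on $[0,M]$, and for every $z\in[0,M]$ we have*
$$\min_{0\le\varphi\le M}\big(g(\varphi)-2z\varphi\big)=\|z\|^2-z^2 .$$

**Proof.** Given a node potential $\pi$, the *tension* of an edge $(u,u')$ is $\pi(u')-\pi(u)$. Call a flow *compatible* with $\pi$ if it saturates every edge whose cost is below its tension and avoids every edge whose cost is above its tension.

*Claim:* For every $h\ge0$, every $v\in\{0,\dots,r^h-1\}$ and every $\varphi\in[v,v+1]$, the network $H_h$ has an $s_h$-$t_h$-flow of value $\varphi$ that is compatible with a potential satisfying $\pi(t_h)-\pi(s_h)=2v+1$.

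*Proof of the claim:* The case $h=0$ is clear. For $H_{h+1}$, write $v=\rho\sigma+v'$ and $\varphi=\rho\sigma+\varphi'$, where $0\le v'<\sigma$. Saturate the new edges of index less than $\rho$, put flow $\varphi'$ on both edges of index $\rho$, and leave the other new edges empty.

It remains to send flow from $s_h$ to $t_h$ inside $H_h$. The amount is $\varphi'$ if $\rho$ is even and $\sigma-\varphi'$ if $\rho$ is odd. We apply the induction hypothesis to $(v',\varphi')$ or to $(\sigma-1-v',\sigma-\varphi')$, respectively. Let $\mu:=\pi(t_h)-\pi(s_h)$. Then $\mu=2v'+1$ in the first case and $\mu=2\sigma-2v'-1$ in the second, so $0<\mu<2\sigma$. Define
$$\alpha:=\begin{cases}\rho\sigma&\text{if $\rho$ is even,}\\(\rho+1)\sigma-\mu&\text{if $\rho$ is odd,}\end{cases}$$
and set $\pi(s_{h+1}):=\pi(s_h)-\alpha$ and $\pi(t_{h+1}):=\pi(t_h)+\alpha$. In both cases $\pi(t_{h+1})-\pi(s_{h+1})=2\alpha+\mu=2v+1$.

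New edges of even index have tension $\alpha$, and those of odd index have tension $\alpha+\mu$. For indices with the parity of $\rho$, the tension equals the cost at index $\rho$. Since costs increase with the index within a parity class, these edges are compatible. For the other parity there are two cases.

*Case 1: $\rho$ is even.* The odd edges have tension strictly between $\rho\sigma$ and $(\rho+2)\sigma$. The saturated ones cost at most $\rho\sigma$, and the empty ones cost at least $(\rho+2)\sigma$.

*Case 2: $\rho$ is odd.* The even edges have tension strictly between $(\rho-1)\sigma$ and $(\rho+1)\sigma$. The saturated ones cost at most $(\rho-1)\sigma$, and the empty ones cost at least $(\rho+1)\sigma$.

This proves the claim.

A flow $f$ as in the claim minimizes $\sum_e(\text{cost}(e)-\text{tension}(e))f(e)$ edge by edge. For any $s_d$-$t_d$-flow in $H_d$, this sum is its cost minus $2v+1$ times its value. Hence $g(\varphi)-(2v+1)\varphi$ is minimized by every $\varphi\in[v,v+1]$, so $g$ has slope $2v+1$ on this interval. Since $g(0)=0$, we get $g(v)=v^2$ for $v=0,\dots,M$. The minimum in the lemma is attained at an integer, and it equals $\min_v(v-z)^2-z^2$. □

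### 4.3. Prefixes

The bound for prefixes needs only Lemma 1. We push the sources through a chain of sinks, and each sink releases them in a new sorted order.

**Theorem 4.** *For $k\ge2$ and $n\ge2k$, every randomized tree that computes $V_1,\dots,V_n$ needs $\Omega(nk\log(n/k))$ comparisons. This holds even for unit supplies and integral demands.*

**Proof.** Let $r:=\lfloor n/k\rfloor$. The sinks $y_0,\dots,y_{k-2}$ have demand $r$, and $y_{k-1}$ has the remaining demand. Divide the first $kr$ sources into consecutive batches $B_1,\dots,B_k$ of size $r$. For $x\in B_\gamma$ set
$$c(x,y_j):=nk\,\gamma j+\sum_{h=1}^{j}z_{x,h},\qquad\text{where } 0<z_{x,h}<1 .$$
All costs of the remaining sources are zero.

Consider an integral optimum solution for the prefix of length $\beta r+i$, where $1\le\beta<k$ and $0\le i\le r$. The $z$-terms contribute less than $nk$ to its cost, so it minimizes the sum of the products $\gamma j$. This sum strictly decreases if a source moves to a free place at a sink of smaller index. It also strictly decreases if we exchange two sources with $\gamma<\gamma'$ and $j<j'$.

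Hence the solution fills $y_0,y_1,\dots$ in order of decreasing batch number. The $i$ sources from $B_{\beta+1}$ go to $y_0$. For $\gamma\le\beta$, batch $B_\gamma$ has $r-i$ sources at $y_{\beta-\gamma}$ and $i$ sources at $y_{\beta-\gamma+1}$. By optimality, the latter have the $i$ smallest values $z_{x,\beta-\gamma+1}$ in their batch. For $1\le i\le r$, the difference $V_{\beta r+i}-V_{\beta r+i-1}$ is therefore a constant plus
$$\sum_{\gamma=1}^{\beta}\big(\text{the $i$-th smallest entry of }(z_{x,\beta-\gamma+1})_{x\in B_\gamma}\big).$$

These formulas involve the $\binom k2$ lists $(z_{x,h})_{x\in B_\gamma}$ with $\gamma+h\le k$, which consist of disjoint sets of variables. Prescribing a strict order on each list defines an open set on which $(V_r,\dots,V_{kr})$ is affine. The linear part of this map determines all the orders. So Lemma 1 applies with $R=(r!)^{k(k-1)/2}$, and $\log R=\Omega(nk\log(n/k))$. □

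The bound does not depend on how ties between supplies are broken. Perturb $b$ so that the supplies decrease strictly. Each $V_i$ is concave and piecewise affine in $z$, and it is continuous in $b$. For a small perturbation, each of our open sets therefore contains an affine piece whose linear part is close to the original one. These linear parts remain pairwise different.

### 4.4. Penalties

Let $k\ge8$ and $n\ge4k$. We set
$$d:=\lfloor k/4\rfloor,\quad q:=d-1,\quad r:=\lfloor n/k\rfloor-2,\quad L:=r^{q},\quad M:=r^d,$$
$$K:=3rM^2,\qquad T:=2rMK .$$
Note that $q\ge1$ and $r\ge2$. The instance depends on $N:=q^2r$ parameters
$$z_{ijl}\in[(i-1)L,\,iL]\qquad(1\le i\le r,\ \ 1\le j,l\le q).$$
They lie in $[0,M]$ and are non-decreasing in $i$. We write $S_{ijl}:=2M\sum_{i'\le i}z_{i'jl}$, so $S_{ijl}<K$.

Extend $H_d$ by nodes $a_1,\dots,a_q,y_1,\dots,y_q$ and by edges $(a_j,s_d)$ and $(t_d,y_l)$ of capacity $M$ and cost 0. The $4d$ nodes of this extended network are sinks of our instance, and we add $k-4d$ further sinks.

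Every source has a *home* sink, to which it can ship at cost 0. The demand of a sink is the total supply of the sources whose home it is. There are four kinds of sources.

- For each edge $(u,u')$ of the extended network there is an *edge source* with home $u$. Its supply is the capacity of the edge, and its cost to $u'$ is the cost of the edge.
- For all $i,j$ there is a *carrier* $w_{ij}$ with home $a_j$ and supply $M$. We set $c(w_{ij},y_l):=2z_{ijl}$ for all $l$.
- For all $i,l$ there is a *probe* $p_{il}$ with home $y_l$ and supply $iM$. For all $j$ we set
$$c(p_{il},a_j):=\frac{T-S_{ijl}+z_{ijl}^2}{iM}.$$
- All remaining sources are *ballast* with supply $rM$. Every sink is the home of at least one of them.

All costs not yet specified are $K$. The first three kinds comprise $(4d-2)r+2d-1\le kr+k\le n-k$ sources, so there is enough ballast.

Sending every source home has cost 0 and is optimum for every $z$. Call an edge *expensive* if it costs at least $K$. The edges $(p_{il},a_j)$ are expensive because $(T-K)/(rM)\ge K$.

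**Lemma 5.** *In this instance,*

(i) $P(p_{il},a_j)=T+\|z_{ijl}\|^2$ *for all $i,j,l$, and*

(ii) *every other penalty is at most $T$.*

**Proof.** (i) Write $z:=z_{ijl}$ and $S:=S_{ijl}$. Sending all of $p_{il}$ to $a_j$ costs $T-S+z^2$. We can complete this to a flow by sending $w_{1j},\dots,w_{ij}$ to $y_l$ and all other sources home. This completion costs $S<K$. Some optimum completion is integral, and it cannot use an expensive edge.

Consider any completion without expensive edges. Whenever a source ships to a sink other than its home, regard this amount as flow from the home to that sink. The demand constraints say exactly that these amounts form an $a_j$-$y_l$-flow of value $iM$. This flow can use the edges of the extended network, within their capacities, and the connections from $a_{j'}$ to $y_{l'}$ provided by carriers.

None of these connections enters a node $a_{j'}$ or leaves a node $y_{l'}$. So no flow leaves $a_{j'}$ for $j'\ne j$, and no flow enters $y_{l'}$ for $l'\ne l$. The completion therefore sends some amount $\varphi\in[0,M]$ through $H_d$, and it sends $iM-\varphi$ along the edges $(w_{i'j},y_l)$. Conversely, every such choice within the capacities and supplies is a completion.

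The carrier costs are non-decreasing in $i'$. For given $\varphi$ it is thus optimal to use the first $i-1$ carriers fully and $M-\varphi$ units of $w_{ij}$. This costs $S-2z\varphi$. By Lemma 3, an optimum completion costs
$$S+\min_{0\le\varphi\le M}\big(g(\varphi)-2z\varphi\big)=S+\|z\|^2-z^2 .$$
Adding $T-S+z^2$ proves (i).

(ii) Let $(x,y)$ be any other pair, so that $c(x,y)\le K$ and $b(x)\le rM$. If $y$ is the home of $x$, the penalty is 0. Otherwise, send $x$ to $y$, and let a ballast source with home $y$ send $b(x)$ units to the home of $x$. Everything else stays at home. This flow costs at most $2rMK=T$. □

We can now prove the main result.

**Theorem 6.** *Let $k\ge8$ and $n\ge4k$. The following bounds hold even if supplies and demands are fixed integers and an optimum flow is part of the input.*

(i) *Every randomized tree that computes all penalties needs $\Omega(nk^2\log(n/k))$ comparisons.*

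(ii) *Every deterministic tree that finds a pair of largest penalty, or decides whether all penalties are at most a given number, needs $\Omega(nk^2\log(n/k))$ operations.*

**Proof.** In our instance, the supplies, the demands and the flow that sends every source home do not depend on $z$. Only $2N$ costs depend on $z$. They are polynomials in $z$, and with running sums they can be computed by $O(N)$ operations. By Lemma 5, the hypotheses of Lemma 2 are satisfied.

Both $N=q^2r$ and $L=r^q$ tend to infinity with $n$, uniformly in $k$. So the size condition of Lemma 2(ii) excludes only finitely many pairs $(n,k)$. Finally, $q\ge k/11$ and $r\ge\max\{2,\,2n/(5k)\}$, and hence
$$N\log L=q^3r\log r=\Omega\big(nk^2\log(n/k)\big).\qquad\square$$

The next theorem shows that part (i) is tight if, in addition, $n\ge k^{1+\epsilon}$ for a fixed $\epsilon>0$.

**Theorem 7.** *For $n\ge k\ge2$, all penalties can be computed by a deterministic tree with $O(nk^2\log n)$ comparisons and an unrestricted number of arithmetic operations.*

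**Proof.** A family of $F$ linear forms in $D$ variables has at most $(2F+1)^D$ sign vectors. The graph $K_{n,k}$ has $n^{O(k)}$ cycles, and their alternating cost sums are linear forms in $nk$ variables. By (B), we can find all their signs with $O(nk^2\log n)$ comparisons.

Break ties by a fixed infinitesimal lexicographic perturbation of $c$. The signs then determine which spanning trees are dual feasible, and by (C) there are $n^{O(k)}$ of them. For any nonnegative supplies and demands with equal totals, one of these trees carries a nonnegative flow. Every such flow is optimum for $c$.

We need optimum flows for $b$ and, for each pair $(x,y)$, for the vector obtained by reducing the supply of $x$ and the demand of $y$ by $b(x)$. For each of these $nk+1$ vectors, the flow on each edge of each dual feasible tree is a linear form in $b$. Together with the forms $b(x)+b(y)$, this gives $n^{O(k)}$ forms in $n+k$ variables. By (B), another $O(nk\log n)$ comparisons yield their signs.

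We now know which penalties are infinite, and we know an optimum tree for $b$ and for each remaining pair. The penalties follow without further comparisons. □

### 4.5. Networks with capacities

In a network with capacities, a saturated edge can take the role of a probe. Deleting it forces a prescribed amount of flow onto other routes.

**Theorem 8.** *For $20\le\nu\le m\le\nu^2$, there is a simple network with at most $\nu$ nodes and at most $m$ edges, with fixed supplies, demands and capacities, for which the following holds. Given nonnegative edge costs, every randomized tree that computes all vitalities needs $\Omega(m\nu)$ comparisons. Every deterministic tree that finds a most vital edge needs $\Omega(m\nu)$ operations.*

**Proof.** Let $q:=\lfloor\nu/10\rfloor$, $M:=2^q$, $N:=\min\{q^2,\lfloor m/10\rfloor\}$ and $K:=4NM^2$. Take $H_q$ with $r=2$, and add nodes $a_j,a'_j,y_j$ for $1\le j\le q$. Add uncapacitated edges $(a_j,a'_j)$ of cost $K$, and uncapacitated edges $(a'_j,s_q)$ and $(t_q,y_j)$ of cost 0.

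Choose $N$ pairs $(j,l)$, each with a parameter $z_{jl}\in[0,M]$. For each chosen pair, add

- a *direct edge* $(a_j,y_l)$ of capacity $M$ and cost $2z_{jl}-z_{jl}^2/M\in[0,M]$, and
- an uncapacitated *backup edge* $(a'_j,y_l)$ of cost $2z_{jl}$.

Each chosen pair contributes $M$ to the supply of $a_j$ and to the demand of $y_l$. The network is simple. It has $5q+2\le\nu$ nodes and $7q+1+2N\le m$ edges.

Every unit of flow uses either a direct edge or an edge $(a_j,a'_j)$. Saturating all direct edges gives a flow of cost at most $NM^2<K$. Any other integral flow costs at least $K$, so this flow is optimum. In particular, all edges other than the direct ones have vitality 0.

Now delete the direct edge $(a_j,y_l)$, and write $z:=z_{jl}$. At least $M$ units must use edges of cost $K$. Rerouting the $M$ units of the deleted edge over its backup edge gives a flow of cost at most $MK+(N+1)M^2<(M+1)K$. So an integral optimum flow sends exactly $M$ units over edges of cost $K$, and it saturates all remaining direct edges.

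These $M$ units go from $a_j$ through $a'_j$ to $y_l$, and they are divided between $H_q$ and the backup edge. By Lemma 3, their minimum cost is $MK+2Mz+\|z\|^2-z^2$. On the deleted edge they cost $2Mz-z^2$. Hence the vitality of this edge is $MK+\|z\|^2$.

Lemma 2 now applies with $L:=M$ and $T:=MK$. Both $N\ge q$ and $L=2^q$ tend to infinity with $\nu$, and $N\log L=\Omega(m\nu)$. □

The instances of Theorems 6 and 8 use numbers whose integer parts have $\Theta(k\log(n/k))$ and $\Theta(\nu)$ bits, respectively. The theorems therefore limit strongly polynomial running times. They do not apply to algorithms that can round at unit cost, and they give no comparable bound for small integer data. We also do not know whether the penalties can be computed with $O(nk^2\log n)$ operations in total, since Theorem 7 counts only comparisons.
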